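\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dsp}{d_{\mathrm{sp}}}
\newcommand{\xin}{x_{\mathrm{in}}}
\newcommand{\xsp}{x_{\mathrm{sp}}}
\newcommand{\win}{w_{\mathrm{in}}}
\newcommand{\wsp}{w_{\mathrm{sp}}}
\newcommand{\sigin}{\sigma_{\mathrm{in}}}
\newcommand{\SA}{\Sigma_{\mathsf A}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

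\title{A Short Proof That Self-Training Complements\\
Contrastive Learning Under Distribution Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-training and contrastive pretraining can succeed together on domain
adaptation problems where each fails alone. Garg et al.\ (2023) explain this in
a Gaussian model with spurious features. Their main theorem bounds from below
the target accuracy of self-training over contrastive features, using
asymptotic formulas for the features and Taylor estimates for Mills' ratio. We
give an elementary proof that needs neither. The contrastive constraint whitens
the data, so self-training moves a point along an explicit ellipse. Two
elementary inequalities then trap this point near the perfect classifier. The
proof gives a larger accuracy bound under a weaker, non-asymptotic hypothesis.
\end{abstract}

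\section{Introduction}

A classifier trained on one domain may rely on features that carry no signal in
another. In unsupervised domain adaptation one tries to repair this with
unlabeled data from the new domain. Self-training (ST) does so by fitting the
classifier to its own predictions. Contrastive learning (CL) first learns a
representation that is stable under augmentations.

Garg et al.~\cite{garg} found that self-training over contrastive features
(STOC) outperforms both methods, and supported this with an accuracy bound in a
linear model. Their argument is long. It computes the features through three
spectral decompositions and takes their limits in four asymptotic lemmas. It
then evaluates the self-training loss in closed form, estimates its gradient by
expanding Mills' ratio, and treats the normalized update case by case.

In this paper we show that none of these steps is needed. The predictors
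produced by STOC do not depend on which whitened basis represents the features,
so we never solve for that basis. We describe a predictor by the signal and the
noise in its target margin, and check in which direction this pair turns on one
arc and at one further point. The result is a bound in terms of the model
parameters alone. The theorem of~\cite{garg} follows from it by algebra, and
without its assumption that the target noise is large.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:theory} explains the
argument and compares our statement with the original, and
Section~\ref{sec:prior} discusses earlier work. The complete proof is in
Appendices~\ref{app:stoc} and~\ref{app:orig}. Appendix~\ref{app:other} contains
side results that the proof does not use.

\section{Setup and Preliminaries}\label{sec:setup}

The model and the algorithms are those of~\cite[Section~4]{garg}. We write
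$\sigma$ for their $\sigma_{\mathrm{sp}}$, and
$F(t)=\frac12\erfc(-t/\sqrt2)$ for the standard normal distribution function.

\textbf{Data distribution.} Fix $\gamma,\sigma,\sigin>0$ and
$w^\star=\mathbf 1_{\din}/\sqrt{\din}$. The label $y$ is uniform on $\{\pm1\}$,
and the input is $x=(\xin,\xsp)\in\R^d$ with $d=\din+\dsp$. In both domains
\[
\xin\mid y\;\sim\;\mathcal N\big(\gamma y w^\star,\ \sigin^2(I-w^\star w^{\star\top})\big).
\]
On the source, $\xsp=y\mathbf 1_{\dsp}$. On the target,
$\xsp\sim\mathcal N(0,\sigma^2I)$ is independent of $(\xin,y)$. Let $\W$ be the
plane spanned by $\win=(w^\star,0)$ and
$\wsp=(0,\mathbf 1_{\dsp}/\sqrt{\dsp})$. In each domain, the component of $x$
orthogonal to $\W$ is centered and independent of the pair formed by $y$ and
the component in $\W$.

\textbf{Augmentations.} An unlabeled input comes from the equal mixture of the
two domains. Let $M=\E[xx^\top]$ under this mixture, and let $D$ be the
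diagonal part of $M$. On the invariant and spurious coordinates, the entries of
$D$ are respectively
\[
p=\frac{\gamma^2+(\din-1)\sigin^2}{\din},\qquad q=\frac{1+\sigma^2}{2}.
\]
An augmentation $a$ multiplies each coordinate of $x$ by an independent uniform
variable on $[0,1]$. These multipliers have mean $1/2$ and variance $1/12$, so
\begin{equation}\label{eq:SA}
\SA:=\E[aa^\top]=\tfrac14M+\tfrac1{12}D .
\end{equation}
The matrices $M$, $D$ and $\SA$ all preserve $\W$ and $\W^\perp$.

\textbf{Contrastive pretraining.} The Barlow Twins backbone
$\Phi\in\R^{k\times d}$ minimizes
$\E\|\Phi a_1-\Phi a_2\|^2=\frac16\tr(\Phi D\Phi^\top)$ subject to
$\Phi\SA\Phi^\top=I$, where $a_1,a_2$ are independent augmentations of one
input. By the Rayleigh--Ritz principle, its rows can be taken to be
$\SA$-orthonormal solutions of $M\phi=\lambda D\phi$ with the $k$ largest
$\lambda$. The two normalized eigenvectors in $\W$ are written
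\[
\phi_1=c_1\win+c_3\wsp,\qquad \phi_2=c_2\win+c_4\wsp,\qquad c_2>0>c_1,c_3,c_4 .
\]
These signs can be arranged because $D^{-1}M$ has positive entries in the basis
$\win,\wsp$. The STOC theorem of~\cite{garg} is stated for the backbone with
rows $\phi_1,\phi_2$. We allow any backbone such that
\begin{equation}\label{eq:backbone}
\Phi\SA\Phi^\top=I\qquad\text{and}\qquad \W\subseteq\text{row space of }\Phi .
\end{equation}
This includes theirs, and every minimizer with $k=d$. For smaller $k$ it
requires, as their statement does, that both $\phi_1$ and $\phi_2$ be retained.

\textbf{Linear probing and self-training.} A head $h\in\R^k$ predicts
$\sgn(h^\top\Phi x)$. The CL head $h^0$ is the unit vector along
$\Phi\,\E_{\mathsf S}[yx]$, as in~\cite{garg}. We check in
Appendix~\ref{app:stoc} that it minimizes the source exponential loss among
unit vectors. STOC starts from $h^0$ and iterates
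\begin{equation}\label{eq:st}
h^{n+1}=\frac{h^n-\eta\nabla\mathcal L(h^n)}{\|h^n-\eta\nabla\mathcal L(h^n)\|},
\qquad \mathcal L(h)=\E_{\mathsf T}\,e^{-|h^\top\Phi x|}.
\end{equation}
Here $\mathsf S$ and $\mathsf T$ denote source and target. Taking $\Phi=I$
instead gives source-only empirical risk minimization (ERM) and ST from
scratch. Accuracy always means target accuracy.

\textbf{Parameters.} Our results are expressed through
\[
r=\frac{\sqrt{\dsp}}{\sigma},\qquad P=\frac p{\gamma^2},\qquad Q=\frac q{\sigma^2},
\qquad \alpha=1+\frac{2P}3,\qquad \beta=1+\frac{2Q}3 .
\]
Thus $P$ and $Q$ measure the augmentation noise along $\win$ and $\wsp$,
relative to the target second moment in the same direction.

\begin{example}\label{ex}
The running example of~\cite{garg} has $\gamma=0.5$, $\sigma=1$,
$\sigin^2=0.05$, $\din=5$ and $\dsp=20$. Hence $P=0.36$, $Q=1$ and
$r=\sqrt{20}$. The eigenvalues $\lambda$ are about $12.0$ and $1.27$ on $\W$,
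and $5/9$ and $1/2$ on $\W^\perp$. So \eqref{eq:backbone} holds for every
$k\ge2$.
\end{example}

\section{Theoretical Analysis and Intuitions}\label{sec:theory}

\subsection{Self-Training Moves a Point Along an Ellipse}

Every predictor met during STOC lies in $\W$. Its target margin therefore has
the form $\mu+\nu Z$ with $Z$ standard normal, and its accuracy is
$F(\mu/|\nu|)$. Because $\Phi$ whitens $\SA$, the constraint $\|h\|=1$ reads
\begin{equation}\label{eq:ellipse}
\alpha\mu^2+\beta\nu^2+(\mu+r\nu)^2=8 .
\end{equation}
The CL head is the point of this ellipse with $\mu>0$ and slope
$\nu/\mu=\alpha r/\beta$. The perfect classifier has slope $0$.

Two properties of the loss determine the motion. First, an increase in $\mu^2$
lowers the loss faster than an equal increase in $\nu^2$. When $P\le Q$, this
drives the slope down to $0$. The iterates then overshoot, because $\mu$ is
largest at a negative slope. Second, once the predictor is confident, more noise
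raises the loss. This stops the iterates before the point where $\mu$ is
largest, and at that point $\mu/|\nu|=r+\beta/r$.

\subsection{Each Method Alone Can Fail}

For comparison we record how the other methods behave. The claims on ERM and ST
are essentially those of~\cite[Section~4.2]{garg}. Appendix~\ref{app:other}
gives short proofs.

\begin{proposition}[ERM, CL and ST]\label{prop:alone}
ERM has accuracy $F(\gamma^2/(\sigma\sqrt{\dsp}))$, and CL has accuracy
$F(\beta/(\alpha r))$. For $0<\eta\le\sigma^{-2}$, ST from scratch converges to
$\win$ (accuracy $1$) if $\gamma\ge\sigma$. It converges to $\wsp$ (accuracy
$1/2$) if $\gamma\le1/2$ and $\sigma\ge1$.
\end{proposition}

\subsection{Self-Training Succeeds Over Contrastive Features}

Garg et al.\ write $\gamma=K_1K_2/\sigma$, $\dsp=\sigma^2/K_2^2$ and
$L=1+K_2^2=1+r^{-2}$. Their main theorem~\cite[Section~4.4; formally,
Appendix~E.2]{garg} assumes that $\sigma$ is large, that $|c_4|>|c_3|$, and
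that
\begin{equation}\label{eq:H}
\frac{\gamma^2}{\sigma}\;\ge\;
\max\left\{\frac{-c_3-c_4}{(c_2+c_1)|c_1|},\ \frac{c_4}{c_1c_2}\right\}.
\tag{H}
\end{equation}
It gives two lower bounds on the accuracy that STOC reaches with a small step
size, namely $F(|c_2/c_4|\,\gamma/\sigma)$ and $F(L\sqrt{\dsp}/\sigma)$.

\begin{theorem}[Informal; STOC improves on CL]\label{thm:informal}
If $P\le Q$, then STOC with a small step size reaches and keeps an accuracy of
at least $F(r+\beta/r)$, which exceeds both bounds above. Condition
\eqref{eq:H} alone implies $P\le Q$.
\end{theorem}

In Example~\ref{ex}, the accuracies of ERM, ST and CL are about $0.52$, $0.50$
and $0.62$, while that of STOC exceeds $1-10^{-6}$. The condition $P\le Q$ does
not involve $\dsp$. Letting $\dsp$ grow in the example therefore sends the first
three accuracies to $1/2$ and the last to $1$.

\textbf{Two corrections to the original statement.} First, \cite{garg} displays
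its two bounds as a chain, with the first at least as large as the second. The
order is the reverse; see \eqref{eq:order}. Nothing is lost, since we prove
both bounds.

Second, large $\sigma$ is not what makes the theorem true, and some hypothesis
involving $\sigin$ is necessary.

\begin{proposition}[STOC can fail]\label{prop:fail}
If $\alpha\ge2(\beta+r^2+r+\beta/r)$ and $\eta$ is small enough, the accuracy of
STOC is eventually at most $1/2$.
\end{proposition}

For $\din\ge2$, this applies when $\sigma\to\infty$ with $K_1,K_2,\sigin,\din$
fixed, so \eqref{eq:H} fails in that limit. It also applies when
$\sigin\to\infty$ with everything else fixed. The informal version
in~\cite{garg} abbreviates \eqref{eq:H} to $\dsp\le K_1^2K_2^{2/3}$, dropping a
factor that depends on $\sigin$. That abbreviation is thus not sufficient by
itself, and the version we prove is the formal one.

\section{Connections to Prior Work}\label{sec:prior}

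\textbf{Analyses of self-training.} The closest work is~\cite{garg}, which is
the source of the model and the theorem. We know of no other proof of that
theorem. Chen et al.~\cite{chen} studied the iteration \eqref{eq:st} with
Gaussian spurious features. From these two papers we take the idea of viewing
the loss as a function of the mean and standard deviation of the margin. The
two properties of the loss that we use also have precedents there. The upper
bound in Lemma~\ref{lem:grad}(a) is a strict form of the case $\gamma=\sigma$ of
the sufficiency lemma for ST in~\cite{garg}. Lemma~\ref{lem:grad}(b) is a
variant of the observation in~\cite{chen} that noise raises the loss once the
mean passes a threshold. We prove both directly. Following self-training
through one angle or ratio is familiar for isotropic Gaussian
mixtures~\cite{oymak,wang}.

\textbf{Analyses of contrastive learning and whitening.} Spectral descriptions
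of linear Barlow Twins~\cite{zbontar} appear in~\cite{balestriero,garg}. That
whitening acts on gradient descent as a preconditioner is well known; see, for
example,~\cite{wadia}. Holstege et al.~\cite{holstege} study how whitening helps
linear probes under spurious correlations. Our contribution is to see that
\eqref{eq:backbone} is all that the STOC analysis needs from pretraining, and
to find the arc that traps the iterates.

\section{Conclusion}

In this model, contrastive pretraining sets the shape of an ellipse, and
self-training descends the loss along it. This view gives a short proof of the
STOC theorem and a success condition that can be read off the parameters. Like
the original theorem, ours concerns population losses, a frozen linear backbone
and small steps. We do not determine the exact boundary between success and
failure.

\begin{thebibliography}{9}

\bibitem{balestriero}
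R.~Balestriero and Y.~LeCun (2022).
Contrastive and non-contrastive self-supervised learning recover global and
local spectral embedding methods. arXiv:2205.11508.

\bibitem{chen}
Y.~Chen, C.~Wei, A.~Kumar, and T.~Ma (2020).
Self-training avoids using spurious features under domain shift.
In \emph{NeurIPS}. arXiv:2006.10032.

\bibitem{garg}
S.~Garg, A.~Setlur, Z.~C. Lipton, S.~Balakrishnan, V.~Smith, and
A.~Raghunathan (2023).
Complementary benefits of contrastive learning and self-training under
distribution shift. In \emph{NeurIPS}. arXiv:2312.03318.

\bibitem{holstege}
F.~Holstege, B.~Wouters, N.~van Giersbergen, and C.~Diks (2026).
Whitening improves robustness to spurious correlations in linear probes.
arXiv:2609.39177.

\bibitem{oymak}
S.~Oymak and T.~C. Gulcu (2020).
Statistical and algorithmic insights for semi-supervised learning with
self-training. arXiv:2006.11006.

\bibitem{wadia}
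N.~S. Wadia, D.~Duckworth, S.~S. Schoenholz, E.~Dyer, and J.~Sohl-Dickstein
(2020).
Whitening and second order optimization both make information in the dataset
unusable during training, and can reduce or prevent generalization.
arXiv:2008.07545.

\bibitem{wang}
J.-K. Wang and A.~Wibisono (2023).
Towards understanding GD with hard and conjugate pseudo-labels for test-time
adaptation. In \emph{ICLR}. arXiv:2210.10019.

\bibitem{zbontar}
J.~Zbontar, L.~Jing, I.~Misra, Y.~LeCun, and S.~Deny (2021).
Barlow Twins: Self-supervised learning via redundancy reduction.
In \emph{ICML}.

\end{thebibliography}

\appendix

\section{Formal Statements and Proofs for Section~\ref{sec:theory}}

Theorem~\ref{thm:informal} consists of Theorem~\ref{thm:main} and
Corollary~\ref{cor:orig} below. For $u=(\mu,\nu)\ne0$, put $X=\mu+\nu Z$ with
$Z\sim\mathcal N(0,1)$, and define
\[
G(u)=(G_1,G_2)=\E\big[(1,Z)\,\sgn(X)\,e^{-|X|}\big]=-\nabla_u\,\E\,e^{-|X|}.
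\]
Since $X\neq0$ almost surely, dominated convergence justifies the derivative and
shows that the bounded function $G$ is continuous. Also $\E\,e^{-|X|}$ is even
in each of $\mu,\nu$. Hence $G_1$ is odd in $\mu$ and even in $\nu$, while
$G_2$ is even in $\mu$ and odd in $\nu$.

\subsection{Analysis of STOC}\label{app:stoc}

\begin{theorem}[Accuracy of STOC]\label{thm:main}
Let $\Phi$ satisfy \eqref{eq:backbone} and let $P\le Q$. For every sufficiently
small $\eta>0$, all but finitely many iterates of \eqref{eq:st} have accuracy at
least $F(r+\beta/r)$.
\end{theorem}

\begin{proof}
We first rewrite the iteration in the plane, and then check in which direction
it turns. The two lemmas that we use follow the proof.

\textbf{Part 1: the iteration in the plane.} Let $J$ be the $d\times2$ matrix
with columns $\win/\gamma$ and $\wsp/\sigma$, and let $v=(1,r)$. Then
$yJ^\top x=v$ on the source, and $yJ^\top x=(1,Z)$ on the target with $Z$
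standard normal. Hence $J^\top MJ=\frac12(I+vv^\top)$. Also
$J^\top DJ=\diag(P,Q)$, so \eqref{eq:SA} gives
\[
B:=J^\top\SA J=\tfrac18\big(\diag(\alpha,\beta)+vv^\top\big).
\]
By \eqref{eq:backbone} we can write $J=\Phi^\top H$, and then $\Phi\SA J=H$ and
$H^\top H=B$. Every $\xi\in\W$ has the form $\SA Jc$, where necessarily
$Bc=J^\top\xi$. Therefore
\begin{equation}\label{eq:transfer}
\Phi\xi=HB^{-1}J^\top\xi\qquad(\xi\in\W).
\end{equation}

The head $h=Hu$ has squared norm $u^\top Bu$ and target margin
$yh^\top\Phi x=X$. At this head $-\nabla\mathcal L=\Phi\xi$, where
$\xi=\E_{\mathsf T}[yx\sgn(X)e^{-|X|}]$. The component of $x$ orthogonal to
$\W$ averages out, so $\xi\in\W$, and $J^\top\xi=G(u)$. Apply
\eqref{eq:transfer} to this $\xi$ and to $\E_{\mathsf S}[yx]\in\W$. By
induction $h^n=Hu^n$, where $u^n$ lies on the ellipse $u^\top Bu=1$ of
\eqref{eq:ellipse} and
\begin{equation}\label{eq:plane}
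u^0\propto B^{-1}v,\qquad u^{n+1}\propto u^n+\eta B^{-1}G(u^n).
\end{equation}
Here $\propto$ means equality up to a positive factor.\footnote{This also shows
that $h^0$ is the linear probe. By Jensen's inequality,
$\E_{\mathsf S}e^{-yh^\top\Phi x}\ge e^{-h^\top\Phi\E_{\mathsf S}[yx]}$. Among
unit vectors, $h^0$ uniquely minimizes the right side. It attains equality
because its source margin is the constant $v^\top u^0$.}
Since $B$ maps $(1/\alpha,r/\beta)$ to a positive multiple of $v$, we have
$u^0\propto(1/\alpha,r/\beta)$.

\textbf{Part 2: the direction of turning.} A step of \eqref{eq:plane} turns $u$
counterclockwise or clockwise according to whether
\[
\Delta:=(Bu)_1G_2-(Bu)_2G_1=\det B\cdot\det\big(u,B^{-1}G(u)\big)
\]
is positive or negative. Explicitly,
$8Bu=(\alpha\mu,\beta\nu)+(\mu+r\nu)(1,r)$.

\emph{We have $\Delta<0$ on the closed arc from $u^0$ to the positive
$\mu$-axis.} Since $\alpha\le\beta$, the slope $\rho=\nu/\mu$ on this arc
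satisfies $0\le\rho\le\alpha r/\beta\le r$. From $\beta\ge\alpha$ and
$r\ge\rho$ we get $(Bu)_2\ge\rho(Bu)_1$, and both coordinates of $Bu$ are
positive. For $\rho>0$, Lemma~\ref{lem:grad}(a) gives $G_1>0$ and
$G_2<\rho G_1$, so $\Delta<0$. For $\rho=0$ we have $G=(e^{-\mu},0)$, and again
$\Delta<0$.

\emph{We have $\Delta>0$ at the point $u=s(t,-1)$ of the ellipse, where $s>0$
and $t=r+\beta/r$.} At this point $(Bu)_2=0$ and $(Bu)_1>0$. We have
$t^2\ge4\beta\ge4\alpha\ge4$, so \eqref{eq:ellipse} gives
\[
8=s^2\big(\alpha t^2+\beta+(t-r)^2\big)
\le s^2\big(\tfrac14t^4+\tfrac14t^2+t^2\big)\le s^2t^4 .
\]
Thus $t\ge2$ and $st^3\ge2$. Lemma~\ref{lem:grad}(b) gives
$G_2(st,-s)=-G_2(st,s)>0$, so $\Delta>0$.

By Lemma~\ref{lem:trap}, the iterates eventually stay between this point and the
positive $\mu$-axis. There $\mu>0$ and $\mu\ge t|\nu|$, so the accuracy
$\Pr(X>0)$ is at least $F(t)$.
\end{proof}

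\begin{lemma}[Gradient inequalities]\label{lem:grad}
Let $\mu,\nu>0$ and $t=\mu/\nu$.
\begin{enumerate}
\item[(a)] $G_1>0$ and $tG_2<G_1$.
\item[(b)] If $t\ge2$ and $\nu t^3\ge2$, then $G_2<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard normal density, and put
$\av f=2\varphi(t)\int_0^\infty f(z)e^{-\nu z-z^2/2}\,dz$. The variable
$X/\nu=t+Z$ has density $\varphi(t)e^{tz-z^2/2}$. Pairing $z$ with $-z$ gives
\begin{equation}\label{eq:fold}
G_1=\av{\sinh tz},\qquad G_2=\av{z\cosh tz-t\sinh tz}.
\end{equation}
Integration by parts gives $\av{f'}=\av{(\nu+z)f}$ for $f=\cosh tz-1$ and for
$f=z^2/2$, since both vanish at $0$. These two identities yield, respectively,
\begin{equation}\label{eq:parts}
G_2=\av z-\nu\av{\cosh tz-1},\qquad \av z=\tfrac12\av{\nu z^2+z^3}.
\end{equation}
For (a), we have $tG_2<\av{tz}<\av{\sinh tz}=G_1$, and $\av{tz}>0$. For (b),
note that for $x>0$
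\[
\cosh x-1>\frac{x^2}2+\frac{x^4}{24}=\frac{x^2}8+\frac{x^3}4+\frac{x^2(x-3)^2}{24}.
\]
With $x=tz$, the hypotheses give $\nu(\cosh tz-1)>\frac12(\nu z^2+z^3)$. Hence
$G_2<0$ by \eqref{eq:parts}.
\end{proof}

\begin{lemma}[Trapping]\label{lem:trap}
Let $\theta_n$ be the polar angle of $u^n$ in \eqref{eq:plane}, and view
$\Delta$ as a function of the polar angle on the ellipse. Suppose that
$a<b\le\theta_0$, that $\Delta(a)>0$, and that $\Delta<0$ on $[b,\theta_0]$.
For every sufficiently small $\eta>0$, we have $\theta_n\in[a,b]$ for all
large $n$.
\end{lemma}

\begin{proof}
By continuity, choose $0<\delta<(b-a)/2$ with $\Delta>0$ on $[a,a+\delta]$ and
$\Delta<0$ on $[b-\delta,\theta_0]$. Since $G$ is bounded, for small $\eta$
every step changes the angle by less than $\delta$. This change is a continuous
function of the angle and has the sign of $\Delta$. On $[b,\theta_0]$ it is
therefore below a negative constant, so the iterates enter $[a,b]$. They cannot
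leave, because within $\delta$ of either endpoint they move inward.
\end{proof}

\subsection{Deducing the Theorem of Garg et al.}\label{app:orig}

\begin{corollary}[The STOC theorem of~\cite{garg}]\label{cor:orig}
Let $\Phi$ have rows $\phi_1,\phi_2$, or more generally satisfy
\eqref{eq:backbone}. If \eqref{eq:H} holds, then $P\le Q$. If $P\le Q$, then
for every sufficiently small $\eta>0$, all but finitely many iterates of STOC
have accuracy at least
\[
\max\left\{
\frac12\erfc\Big(-\Big|\frac{c_2}{c_4}\Big|\frac{\gamma}{\sqrt2\,\sigma}\Big),\
\frac12\erfc\Big(-\frac{L\sqrt{\dsp}}{\sqrt2\,\sigma}\Big)\right\},
\qquad L=1+K_2^2 .
\]
\end{corollary}

\begin{proof}
Put $(m_1,m_2)=\gamma(|c_1|,|c_2|)$ and $(s_1,s_2)=\sigma(|c_3|,|c_4|)$. Then
$-\phi_1=Ju_1$ and $\phi_2=Ju_2$, with $u_1=(m_1,s_1)$ and $u_2=(m_2,-s_2)$.
These two vectors are $B$-orthonormal and satisfy
\begin{equation}\label{eq:eig}
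(I+vv^\top)u_i=2\lambda_i\diag(P,Q)\,u_i,\qquad \lambda_1>\lambda_2>0 .
\end{equation}
They are therefore orthogonal for both $\diag(P,Q)$ and $I+vv^\top$, that is,
\begin{equation}\label{eq:orth}
Pm_1m_2=Qs_1s_2,\qquad (m_1+rs_1)(m_2-rs_2)=s_1s_2-m_1m_2 .
\end{equation}

\textbf{Part 1: the bounds.} If $P\le Q$, then \eqref{eq:orth} gives
$m_2\le rs_2$. Hence
\begin{equation}\label{eq:order}
\Big|\frac{c_2}{c_4}\Big|\frac\gamma\sigma=\frac{m_2}{s_2}\le r
<\frac{L\sqrt{\dsp}}\sigma=r+\frac1r<r+\frac\beta r ,
\end{equation}
and Theorem~\ref{thm:main} gives both bounds.

\textbf{Part 2: the hypothesis.} In the present notation, \eqref{eq:H} says
\[
\frac{s_1+s_2}{m_1(m_2-m_1)}\le1\qquad\text{and}\qquad s_2\le m_1m_2 .
\]
Suppose $m_2>m_1$. Then $s_1+s_2$ is at most $m_1m_2$ and also at most
$m_2^2/4$, and $m_2^2\le8$ by \eqref{eq:ellipse}. So
$4s_1s_2\le(s_1+s_2)^2\le2m_1m_2$, and $P\le Q$ by \eqref{eq:orth}.

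The proof in~\cite{garg} treats only this case, which it obtains from large
$\sigma$. To dispense with that assumption, we show that $P>Q$ would itself
force $m_2>m_1$, and hence a contradiction. If $P>Q$, then $s_2\le m_1m_2$ and
\eqref{eq:orth} give $s_1\ge P/Q>1$. The two rows of \eqref{eq:eig} for $u_1$
then give
\[
rm_1+(1+r^2)s_1=2\lambda_1Qs_1\ge2\lambda_1P=2+rs_1/m_1 .
\]
So $N:=8(Bu_1)_2=rm_1+(\beta+r^2)s_1$ exceeds both $\beta+r^2+rm_1$ and
$\beta+1+r/m_1$. Use the first if $rm_1\ge1$ and the second otherwise, to get
$N>\beta+r^2+1\ge2\sqrt{\beta+r^2}$. The vector $e=(0,1)$ is proportional to
$m_2u_1-m_1u_2$, so $B$-orthonormality gives
\[
\frac{m_2^2}{m_1^2+m_2^2}=\frac{(e^\top Bu_1)^2}{e^\top Be}
=\frac{N^2}{8(\beta+r^2)}>\frac12 .
\]
Thus $m_2>m_1$, as required.
\end{proof}

The condition $P\le Q$ is strictly weaker than \eqref{eq:H}. In
Example~\ref{ex} we have $(m_1,m_2,s_1,s_2)\approx(0.36,2.44,0.53,0.59)$, so
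\eqref{eq:H} fails although $P\le Q$.

\subsection{Analysis of the Other Methods and of Failure}\label{app:other}

We need two more inequalities for $\mu,\nu>0$ and $t=\mu/\nu$:
\begin{equation}\label{eq:lower}
tG_2>(1-t^2)G_1,\qquad G_2>-\nu .
\end{equation}
The first follows from \eqref{eq:fold} and $x\cosh x>\sinh x$ for $x>0$. The
second follows from \eqref{eq:parts} and $\av{\cosh tz}=\E\,e^{-|X|}\le1$. Note
also that Part~1 of the proof of Theorem~\ref{thm:main} did not use $P\le Q$.

\begin{proof}[Proof of Proposition~\ref{prop:alone}]
The accuracy of CL follows from $u^0\propto(1/\alpha,r/\beta)$. For $\Phi=I$,
Part~1 applies with $I$ in place of $\SA$. It gives \eqref{eq:plane} with
$B=\diag(\gamma^{-2},\sigma^{-2})$. So ERM has
$t=\gamma^2/(\sigma\sqrt{\dsp})$, and
\[
\Delta=\nu\big(tG_2/\gamma^2-G_1/\sigma^2\big).
\]
Since $G_1>0$, $G_2>-\nu$ and $\eta\sigma^2\le1$, the iterates stay in the open
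positive quadrant.

If $\gamma\ge\sigma$, then $\Delta<0$ there by Lemma~\ref{lem:grad}(a), and the
angle decreases. If $\gamma\le1/2$ and $\sigma\ge1$, then initially $t\le1/4$.
For such $t$ we have $\Delta>0$ by \eqref{eq:lower}, so the angle increases and
$t$ decreases. In both cases the angle converges, and by continuity $\Delta$
vanishes at the limit. The limits are therefore $0$ and $\pi/2$, which
correspond to $\win$ and $\wsp$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
For $u=\nu(t,1)$ with $\nu>0$,
\[
8\Delta/\nu=\big((\alpha+1)t+r\big)G_2-\big(\beta+r^2+rt\big)G_1 .
\]
Initially $t=\beta/(\alpha r)\le1/2$. For $0<t\le1/2$, \eqref{eq:lower} gives
$tG_2>\frac34G_1>0$, so $\Delta>0$ by the assumption on $\alpha$. At $t=0$ we
have $G_1=0<G_2$, so again $\Delta>0$. At $t=-1/2$, parity gives $G_1<0$ and
$G_2>\frac32|G_1|$. The coefficient of $G_2$ is then below $-(\beta+r^2)$, so
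$\Delta<0$. By Lemma~\ref{lem:trap} with the orientation reversed, the iterates
eventually satisfy $-1/2\le t\le0$. Their accuracy $F(t)$ is then at most $1/2$.
\end{proof}

\end{document}
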